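# Average-Case Lower Bounds for Learning Weak Deterministic Büchi Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alluwaym, Li, Schewe and Tang learn a weak deterministic Büchi automaton (wDBA) with $n$ states and $k$ letters using $O(kn^2+n\log\ell)$ queries, where $\ell$ bounds the length of counterexamples. We show that, for learners with few equivalence queries or small conjectures, the quadratic term is nearly optimal even on random targets. In our targets, each transition leads to a random accepting state with fixed probability $\rho<1$, and to a rejecting sink otherwise. If $k$ lies between a large constant and $n$, an adversarial teacher forces such learners to ask $\Omega(kn^2/(\log k\log n))$ queries, with probability close to one. For polynomially small $\rho$, large $\rho k$ and few equivalence queries, the bound becomes $\Omega(kn^2)$, which is tight. The cost is caused by infinite words: the same automaton, read as a DFA, can be learned with $O(kn\log n+n\log \ell)$ queries in expectation.

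## 1 Introduction

This paper studies the cost of Angluin-style learning [2] on typical targets. A learner has to identify an unknown language. It may ask a teacher whether a word belongs to the language, and whether a conjectured automaton recognises it. A wrong conjecture is answered with a counterexample.

Maler and Pnueli [13] extended this framework to weak deterministic Büchi automata (wDBAs). Alluwaym, Li, Schewe and Tang [1] recently reduced the cost to $n$ equivalence queries and $O(kn^2+n\log\ell)$ membership queries. These are the classic bounds for deterministic finite automata (DFAs) [14], which suggests that weak languages are no more expensive to learn than languages of finite words.

The experiments in [1] give a reason to doubt this. The algorithm of [1] can use classification trees, and a balanced tree locates the successor of a transition with $O(\log n)$ queries rather than $n$. On random wDBAs, however, trees save only a factor of about two. The average number of queries grows from about 4,600 at 50 states to about 16,800 at 100 states. One might hope that better trees, or a different learner, would bring this down to nearly linear.

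We show that this hope fails for a natural distribution. Our targets have $n$ accepting states and a rejecting sink. Each transition leads to a uniformly random accepting state with probability $\rho$, and to the sink otherwise. Assume that $k\le n$ and that $\rho k$ exceeds a sufficiently large constant. We prove the following.

- For fixed $\rho<1$, a learner that asks at most $\rho kn/4$ equivalence queries needs $\Omega(kn^2/(\log k\log n))$ queries, whatever its conjectures are.
- For fixed $\rho<1$, the same bound holds with any number of equivalence queries if conjectures are deterministic and have at most $ckn$ states. Here $c>0$ depends only on $\rho$.
- For $\rho\le n^{-\gamma}$ with fixed $\gamma>0$, the first bound becomes $\Omega(kn^2)$. The algorithm of [1] is then optimal among these learners, up to a constant factor.
- Read as DFAs, the same targets can be learned with $O(kn\log n+n\log\ell)$ queries in expectation, by a learner that obeys both restrictions.

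The lower bounds hold with probability close to one against an adversarial teacher. They allow randomised learners, unlimited computation and queries of any length.

Some restriction on the learner is necessary. Weak languages are closed under Boolean operations, so the halving algorithm [12] succeeds with $O(kn\log n)$ equivalence queries about very large wDBAs.

Our main observation is that a random wDBA has *no balanced experiments*. For fixed $k$ and $\rho$, with high probability, every infinite word is accepted from only $O(\log n)$ states. In contrast, each single letter is accepted as a finite word from about $\rho n$ states.

**Related work.** Balcázar et al. [4] and Kruger et al. [11] prove lower bounds on the numbers of membership and equivalence queries over finite words. These are worst-case bounds. They do not concern typical targets, and they do not separate finite from infinite words. Random DFAs have also been studied without membership queries, with both negative [3] and positive [7] results. We know of no earlier nearly quadratic lower bound for automata with independent random transitions in Angluin's model.

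Our DFA learner combines the trees of Kearns and Vazirani [10] with the counterexample analysis of Rivest and Schapire [14]. It identifies random states by short signatures, an idea that goes back to Trakhtenbrot and Barzdin [15] and Freund et al. [8]. Berg et al. [5] observed experimentally that prefix-closed languages are comparatively expensive for $L^*$. Our finite-word targets are prefix-closed, so prefix closure alone does not explain our lower bound. The counting in Section 4.1 is a form of Kraft's inequality, in the spirit of compression arguments for random permutations [9].

## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet with $k$ letters, where $2\le k\le n$. We fix $\rho_0<1$ and assume $0<\rho\le\rho_0$. Unless stated otherwise, constants depend only on $\rho_0$, and $n$ is sufficiently large.

**Random automata.** Let $Q=\{1,\dots,n\}$ and $q_0=1$, and let $\bot$ be a sink. The values $\delta(q,a)$, for $(q,a)\in Q\times\Sigma$, are independent. Each equals any given $r\in Q$ with probability $\rho/n$, and equals $\bot$ with probability $1-\rho$. A transition is *live* if its value is in $Q$.

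The automaton $\mathcal A$ has transition function $\delta$, initial state $q_0$ and accepting set $Q$. It is weak, since its only rejecting state is a sink. We write $\mathcal L(\mathcal A)$ for the set of infinite words whose run avoids $\bot$, and $\mathcal L_*(\mathcal A)$ for the set of such finite words.

**Queries.** Membership queries and counterexamples for $\mathcal L(\mathcal A)$ are ultimately periodic words $uv^\omega$, of length $|u|+|v|$. Unless we restrict them, conjectures may be arbitrary $\omega$-automata. The learner knows $n$ and $\rho$, and it *finishes* when an equivalence query is answered positively. Probabilities range over the target and all random choices of the learner and the teacher.

**Useful transitions.** A state is *productive* if some infinite word is accepted from it. A state or transition is *useful* if it occurs in the run of a word of $\mathcal L(\mathcal A)$. Let $\xi(\mathcal A)$ be the number of useful transitions minus the number of useful states. The following estimates are proved in the appendix.

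**Lemma 1.**

*(a) For every $\eta>0$ there is a $\lambda_0$ such that the following holds whenever $\rho k\ge\lambda_0$. With probability at least $1-\eta-o(1)$, at least $9n/10$ states are useful and $\xi(\mathcal A)\ge\rho kn/2$.*

*(b) Fix $k$ and $\rho$ with $\rho k>1$. Let $s_-,s_+\in(0,1)$ solve $1-s_-=\mathrm e^{-\rho ks_-}$ and $1-s_+=(1-\rho s_+)^k$. With probability at least $s_-s_+-o(1)$, we have $\xi(\mathcal A)\ge((\rho k-1)s_-s_+-o(1))\,n$.*

## 3 Distinguishing states in random wDBAs

For $p\in Q$ and $w\in\Sigma^\omega$, let $X(p,w)$ be the set of states $r\in Q$ whose run on $w$ visits $p$ or visits some state of $Q$ twice. This set contains every state from which $w$ is accepted. Put $\beta=\ln(1/\rho)$ and
$$W=C\Big(1+\frac{\ln n}{\beta}\Big)\Big(1+\frac{\ln k}{\beta}\Big),$$
where $C$ is a sufficiently large constant. Note that $W=O(\log^2n)$.

We call $\mathcal A$ *narrow* if $|X(p,w)|\le W$ for all $p$ and $w$. This section shows that $\mathcal A$ is narrow with probability $1-O(1/n)$.

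Choose an integer constant $\varphi\ge2$ such that $(\mathrm e(1+x))^2\le\rho_0^{-x/4}$ for all real $x\ge\varphi$. Let $T=\max\{\varphi,\lceil 2\ln n/\beta\rceil\}$, and fix $p\in Q$ and $z\in\Sigma^T$.

The *trace* of $r$ is its run on $z$, stopped early if it visits $p$ or repeats a state of $Q$. We call $r$ *persistent* if its trace avoids $\bot$. If $w$ begins with $z$, then every state of $X(p,w)$ is persistent. It therefore suffices to bound the number of persistent states for each of the $nk^T$ pairs $(p,z)$.

**Counting traces.** Let $b\ge1$ and $t\ge\varphi b$. Consider the sets $B$ of $b$ persistent states whose traces together use exactly $t$ transitions. We claim that their expected number is at most $\rho^{t/4}$.

Order $B$ and follow the traces in turn. Write down each starting state, and the value of each transition at its first use. This gives a list of $b+t$ states. The list determines the ordered set and its traces, and $\mathcal A$ agrees with it with probability $(\rho/n)^t$.

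Call an entry *old* if it equals $p$ or an earlier entry. A trace that contributes no old entry visits only new states, so it contributes $T$ new transitions. Hence at least $j=\max\{0,\lceil b-t/T\rceil\}$ entries are old. As $j\le b\le(b+t)/2$, the number of lists is at most
$$\binom{b+t}{b}(b+t)^b\,n^{b+t-j}.$$
By the choice of $T$, we have $n^{b-j}\le n^{t/T}\le\rho^{-t/2}$. After division by the $b!\ge(b/\mathrm e)^b$ orderings, the expected number of sets is at most
$$\big(\mathrm e(1+t/b)\big)^{2b}\rho^{t/2}\le\rho_0^{-t/4}\rho^{t/2}\le\rho^{t/4}.$$

**Skeletons.** Let $\Gamma$ be the set of letters that occur among the first $\varphi$ letters of $z$. A *short cycle* is a simple cycle in $Q$ of length at most $\varphi$ with labels in $\Gamma$. A *skeleton* consists of

- a possibly empty set $B$ of persistent states, with traces that together use $t\ge\varphi|B|$ transitions, and
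- $j\ge0$ short cycles that share no state with each other or with these traces.

Its *size* is $s=t+j$. Let $V$ consist of $p$ and the states of its traces and cycles. Then $|V|\le1+\varphi s$.

The probabilities of all potential short cycles sum to at most $\sum_{i=1}^{\varphi}(\varphi\rho)^i\le C_1\rho$, for a constant $C_1$. The cycles and traces of a skeleton use different transitions. Given the traces, the expected number of choices for the $j$ cycles is thus at most $(C_1\rho)^j/j!\le \mathrm e^{C_1}\rho^j$. Summing over $|B|$ and $t$, the expected number of skeletons of size $s$ is at most
$$\mathrm e^{C_1}(s+1)^2\rho^{s/4}=O(\rho^{s/8}).\tag{1}$$

**Covering the persistent states.** We build a skeleton greedily. While the trace of some persistent state has at least $\varphi$ transitions that are not yet used, we add this state to $B$. We then add a maximal family of short cycles.

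We claim that the trace of every persistent state meets $V$ within $\varphi-1$ steps. Suppose that one does not. Its transitions are pairwise distinct. If it had $\varphi$ or more, the first $\varphi$ would be unused, and the greedy procedure would not have stopped. So it has fewer than $\varphi\le T$ transitions, avoids $V$ altogether, and was stopped early. Since $p\in V$, it was stopped by a repetition. It then contains a short cycle disjoint from $V$, which contradicts maximality.

For any skeleton, let $V_0=V$, and let $V_{i+1}$ consist of $V_i$ and the states with a $\Gamma$-transition into $V_i$. We have shown that, for some skeleton, $V_\varphi$ contains all persistent states.

**Bounding the cover.** Put $u=\lceil8(T\ln k+2\ln n)/\beta\rceil$, so that $\rho^{u/8}\le n^{-2}k^{-T}$. By (1), a skeleton of size greater than $u$ exists with probability $O(\rho^{u/8})$.

Now condition on the presence of one particular skeleton of size at most $u$. This does not affect the transitions of states outside $V$. We reveal $V_1,V_2,\dots$ in turn. Given $V_0,\dots,V_i$, the $\Gamma$-transitions of states outside $V_i$ are known only to avoid $V_{i-1}$, where $V_{-1}=\emptyset$. They enter $V_i$ independently, each with probability at most $\rho|V_i|/((1-\rho_0)n)$.

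If $|V_i|\le y$, the expected number that do so is at most $\mu=\varphi\rho y/(1-\rho_0)$. Let $D=\lceil \mathrm e\varphi/(1-\rho_0)\rceil$. The probability that at least $Dy$ do so is at most $(\mathrm e\mu/(Dy))^{Dy}\le\rho^y$. Applying this $\varphi$ times, starting with $y=1+\varphi u$, gives
$$|V_\varphi|\le(D+1)^\varphi(1+\varphi u)\le W,$$
except with probability at most $\varphi\rho^u$.

By (1), the expected total number of skeletons is $O(1)$. So there are more than $W$ persistent states with probability $O(\rho^{u/8})$. A union bound over $(p,z)$ gives the following lemma.

**Lemma 2.** *The automaton $\mathcal A$ is narrow with probability $1-O(1/n)$.*

This already limits classification trees. The representatives at different leaves lead to different states. For a narrow target, the positive subtree of each inner node therefore has at most $W$ leaves. Following the negative branch from the root, we obtain a bound that holds for every teacher.

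**Corollary 3.** *If $\mathcal A$ is narrow, every classification tree for $\mathcal L(\mathcal A)$ has at most $dW+1$ leaves of depth at most $d$.*

## 4 Our lower bounds

We first give an overview. Our teacher keeps a *record* $K$ of facts about the target. The record certifies that a weak language $\mathcal L(K)$ is contained in $\mathcal L(\mathcal A)$. Given only the record, narrowness makes a word outside $\mathcal L(K)$ unlikely to be accepted. Yet the learner cannot finish until such words have added many facts to the record.

Section 4.1 describes the teacher and a counting argument. Sections 4.2 and 4.3 supply the records for our two classes of learners, and Section 4.4 collects the bounds. We fix the random choices of the learner, so that it is deterministic.

### 4.1 The teacher

The record is a partial assignment to a random secret that determines the target. It is initially empty and changes in two ways.

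- A *test* examines a word $w\notin\mathcal L(K)$. If $w\in\mathcal L(\mathcal A)$, the test is a *hit*, and $K$ is extended so that $w\in\mathcal L(K)$. Otherwise it is a *miss*, and $K$ is unchanged.
- A *free step* reads further values by a deterministic adaptive procedure and records all of them. It enlarges $\mathcal L(K)$ unless $\mathcal L(K)=\mathcal L(\mathcal A)$.

A membership query $w$ is answered positively if $w\in\mathcal L(K)$, and by a test otherwise. For a conjecture with language $H$, the teacher repeats the following until it has answered.

1. If $\mathcal L(K)\not\subseteq H$, return a word of $\mathcal L(K)\setminus H$.
2. Otherwise, if $H\ne\mathcal L(K)$, test a word of $H\setminus\mathcal L(K)$. Return it if the test is a miss.
3. Otherwise, take a free step. Answer "yes" if $\mathcal L(K)$ has not grown.

The teacher always chooses a shortest ultimately periodic word, breaking ties in a fixed order. All answers are truthful, and every repetition enlarges $K$, so the loop ends. Each query causes at most one miss and at most one free step.

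In both of our constructions, $\mathcal L(K)$ has a wDBA with $O(kn)$ states. A wDBA conjecture with $s$ states therefore receives a counterexample of length $O(kns)$.

**Counting histories.** A *history* is a sequence of outcomes of tests and free steps. It determines the record, all answers given so far, and the next step. We consider only the histories that occur for some narrow target.

Write $\Pr[K'\mid K]$ for the probability that the secret extends $K'$, given *only* that it extends $K$. We will assign a real *gain* $g$ to every hit, and find $\sigma\in(0,1)$ and $\tau\le1/2$ such that each test satisfies
$$\sum_{\text{hits }K\to K'}\sigma^{-g}\,\Pr[K'\mid K]\le\tau.\tag{2}$$

Give a hit the weight $\sigma^{-g}\Pr[K'\mid K]$, a miss the weight $1-\tau$, and an outcome of a free step the weight $\Pr[K'\mid K]$. At each node of the tree of histories, the outgoing weights sum to at most one. The weight of a history is the product of the weights of its steps.

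Consider the histories that have at most $M$ misses and end when the total gain first reaches $m$. None is a prefix of another, so their weights sum to at most one. The probability of such a history is at most the probability that the secret extends its final record. The latter is the product of the values $\Pr[K'\mid K]$ along the history, which is at most $\sigma^m(1-\tau)^{-M}$ times its weight. As $(1-\tau)^{-1}\le \mathrm e^{2\tau}$, we obtain the following.

**Lemma 4.** *Suppose that (2) holds. The probability that the target is narrow and the total gain reaches $m$ after at most $M$ misses is at most $\sigma^m\mathrm e^{2\tau M}$.*

### 4.2 Few equivalence queries

Here the secret is $\delta$, and $K$ is a set of transitions with their values. The language $\mathcal L(K)$ consists of the words whose run from $q_0$ uses only live transitions of $K$. A hit records the transitions of the accepted run. Its gain is the number of these that are new.

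For the free steps, the teacher maintains a single depth-first search of $\mathcal A$ from $q_0$, which records every transition it examines. A free step resumes this search and pauses it as soon as $\mathcal L(K)$ grows. The teacher answers "yes" only when the search is complete, and all useful transitions are then recorded.

**Hits are unlikely.** Fix a test of $w$ and a gain $j\ge1$. List the new transitions in the order of their first use. There are at most $n^{j-1}$ choices for the values of the first $j-1$. Fix one, and let $K^-$ be $K$ extended by these values. This determines the last new transition $(q,a)$ and the suffix $w'$ that follows its first use.

If any corresponding hit occurs in our tree, then some narrow automaton $\mathcal A^*$ extends $K^-$. Let $r$ be any value of $(q,a)$ that completes a hit of gain $j$. The resulting run from $r$ on $w'$ uses only live transitions of $K^-$ until it visits $q$, if it ever does. Hence $r\in X(q,w')$ in $\mathcal A^*$, and there are at most $W$ such values.

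The hits of gain $j$ thus have total probability at most $n^{j-1}W(\rho/n)^j=\rho^jW/n$. So (2) holds with $\sigma=\sqrt{\rho_0}$ and
$$\tau=\frac Wn\sum_{j\ge1}(\rho/\sigma)^j=O(\rho W/n).$$

**Hits must supply many transitions.** Suppose that the search adds to $K$ a useful transition from $q$ to a state $r$ that it has already visited. We claim that $\mathcal L(K)$ grows.

Take an infinite live path from $r$. If the search has finished all states of this path, then the path lies in $K$. Otherwise, its first unfinished state is on the search stack, so $K$ contains a path from $r$ to $q$, and the new transition closes a cycle. In both cases the new transition lies on an infinite path of $K$ from $q_0$. This proves the claim.

Each free step thus adds at most one useful transition into a visited state. Every other useful transition added by the search discovers a new useful state. If the learner finishes after $E$ equivalence queries, the total gain of the hits is therefore at least $\xi(\mathcal A)-E$.

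For a small constant $c>0$ and $M\le c\,mn/(\rho W)$, we have $\mathrm e^{2\tau M}\le\sigma^{-m/2}$. Lemmas 2 and 4 now give our first bound.

**Theorem 5.** *There are a constant $c>0$ and a teacher such that the following holds for every learner and every $m\ge1$. The probability that the learner finishes with at most $\xi(\mathcal A)-m$ equivalence queries and at most $c\,mn/(\rho W)$ queries in total is at most $\rho_0^{m/4}+O(1/n)$.*

**Example 1.** Let $k=3$ and $\rho=0.8$. Then $s_-\approx0.879$ and $s_+\approx0.991$. By Lemma 1(b), we have $\xi(\mathcal A)\ge1.2n$ with probability at least $0.87-o(1)$. With this probability, a learner limited to $n+1$ equivalence queries needs $\Omega(n^2/\log n)$ queries. Three letters thus suffice for the bound to apply to the algorithm of [1].

### 4.3 Small conjectures

We now allow any number of equivalence queries and fix $\rho=\rho_0$. The teacher will start from a language $\mathcal L(K)$ that has too many residuals for a small deterministic conjecture. This keeps the learner away from Step 3.

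**Aliases.** Let $h=\lfloor k/6\rfloor$. Choose disjoint triples of letters $(a_i,b_i,b_i')$ for $1\le i\le h$. The set $\Sigma_0$ of remaining letters has size at least $k/2$.

The teacher takes disjoint copies $Q_1,\dots,Q_h$ of $Q$ and draws independent uniform bijections $\pi_i:Q_i\to Q$. We call $x\in Q_i$ an *alias* of $\pi_i(x)$. A *name* of a state is the state itself or one of its aliases. With $\pi_i^{-1}(\bot)=\bot$, define
$$\begin{aligned}
\delta^\circ(q,a)&=\delta(q,a)&&\text{for }q\in Q,\ a\in\Sigma_0,\\
\delta^\circ(q,a_i)&=\pi_i^{-1}(\delta(q,a_i))&&\text{for }q\in Q,\\
\delta^\circ(x,b)&=\delta(\pi_i(x),b)&&\text{for }x\in Q_i,\ b\in\{b_i,b_i'\}.
\end{aligned}$$
For any fixed bijections, the entries of $\delta^\circ$ are independent, live with probability $\rho$, and uniform when live. So $\delta^\circ$ is independent of the bijections. We will condition on $\delta^\circ$ and regard the bijections as the secret. The record $K$ is a set of pairs $(x,\pi_i(x))$.

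**Evaluating a word.** We can follow a run in $\delta^\circ$ by holding one name of the current state. The letters $b_i,b_i'$ require its name in $Q_i$, and all other letters require its name in $Q$. If we hold the wrong name, we translate it. This takes one look-up, or two look-ups in different bijections.

Let $\mathcal L(K)$ consist of the words whose evaluation avoids $\bot$ and looks up only recorded pairs. It is contained in $\mathcal L(\mathcal A)$ and has a wDBA with $(h+1)n+1$ states.

A test evaluates its word and records the missing pairs as they are needed. We call these *fresh* look-ups. As soon as $\lceil\alpha n\rceil$ pairs of $\pi_i$ are recorded, the teacher *opens* $\pi_i$ by recording all of it. The constant $\alpha>0$ is chosen below. On a miss, all changes made during the test are undone. A free step records all bijections completely.

**Typical tables.** Let $U$ be the set of useful states of the restriction of $\mathcal A$ to $\Sigma_0$. Let $L_0(r)$ be the set of words in $\Sigma_0^\omega$ accepted from $r$. For large $k$, Lemmas 1(a) and 2 show that, with probability at least $1-\eta-o(1)$, we have $|U|\ge n/2$ and no nonempty language $L_0(r)$ is shared by more than $W$ states. Fix $\Sigma_0$-transitions with these two properties.

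Call $x\in Q_i$ *good* if, in $\delta^\circ$, it is the $a_i$-successor of a state of $U$ and both of its own successors lie in $U$. Its *type* is the pair
$$\big(L_0(\delta^\circ(x,b_i)),\ L_0(\delta^\circ(x,b_i'))\big).$$
An alias is good with probability at least $2\kappa$, where $\kappa=(1-\mathrm e^{-\rho/2})\rho^2/8$. Two given aliases in $Q_i$ are good and of the same type with probability at most $(W/n)^2$. The expected number of types of good aliases in $Q_i$ is therefore at least $2\kappa n-W^2$.

This number depends on $3n$ independent transitions, and changing one transition changes it by at most one. By the bounded differences inequality, it is at least $\kappa n$ except with probability $\mathrm e^{-\Omega(n)}$. Similarly, each letter has at most $\rho_1n$ live transitions, where $\rho_1=(1+\rho)/2$, except with probability $\mathrm e^{-\Omega(n)}$.

As $k\le n$, these bounds hold for all $i$ and all letters with probability $1-o(1)$. We fix such a table $\delta^\circ$. We also choose the constant $\alpha\le\kappa/2$ so small that $\theta=\rho_1/(1-\alpha)<1$.

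**Many bijections must be opened.** Let $x\in Q_i$ be good and occur in no pair of $K$. Some word $ua_i$ with $u\in\Sigma_0^*$ leads to $x$. The residual of $\mathcal L(K)$ after $ua_i$ is nonempty and contains only words that start with $b_i$ or $b_i'$. It determines both $i$ and the type of $x$.

Each unopened bijection thus contributes at least $\kappa n-\alpha n\ge\kappa n/2$ residuals of its own. While at least $h/2$ bijections are unopened, every deterministic automaton for $\mathcal L(K)$ has at least $\kappa hn/4$ states.

A learner with smaller deterministic conjectures cannot reach Step 3 during this time. Before it can finish, its hits must therefore contain at least $\alpha hn/2$ fresh look-ups.

**Hits are unlikely.** Put $\sigma=\theta^{1/4}$, and define $\Lambda=O(\log n)$ by $\sigma^\Lambda=1/n$. A hit with $j$ fresh look-ups has gain $j$ if it opens no bijection, and gain $j-\Lambda$ otherwise. We verify (2), drawing the bijections subject only to $K$.

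Consider a letter whose translation needs a fresh look-up. The first such look-up has a value that is uniform among at least $(1-\alpha)n$ names. If a second look-up follows, it applies an independent bijection. At most $\rho_1n$ names have a live transition on the letter. The evaluation therefore survives this letter with conditional probability at most $\theta$.

Each letter takes at most two look-ups. Hence a hit with $j$ fresh look-ups occurs with probability at most $\theta^{j/2}$, and the evaluation arrives at a $j$-th fresh look-up with probability at most $\theta^{(j-2)/2}$. In particular, the hits that open a bijection contribute at most $\sum_{j\ge1}\sigma^{\Lambda-j}\theta^{j/2}=O(1/n)$ to (2).

For the other hits, fix the evaluation up to the last fresh look-up. Let $K^-$ be the record just before it, let $y$ be the name being translated, and let $w'$ be the unread suffix. If a corresponding hit occurs in our tree, then some bijections extending $K^-$ define a narrow target $\mathcal A^*$. Write $x^*$ for the state of $\mathcal A^*$ with name $x$. The possible results $x$ of the look-up all lie in $Q$ or all lie in one $Q_i$, so they have distinct states $x^*$.

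Suppose that the result $x$ completes a hit. The evaluation then follows the run of $\mathcal A^*$ from $x^*$ on $w'$ until it uses the new pair again. If this never happens, that run is accepting. Otherwise at least one letter has been read, and the run is in $x^*$ or $y^*$. In all cases $x^*\in X(y^*,w')$, so at most $W$ results complete a hit. These hits contribute at most
$$\sum_{j\ge1}\sigma^{-j}\,\theta^{(j-2)/2}\,\frac{W}{(1-\alpha)n}=O(W/n).$$

So (2) holds with $\tau=O(W/n)$. At most $h$ hits open a bijection. Before the learner finishes, the total gain must thus reach $\alpha hn/2-h\Lambda=\Omega(kn)$. Lemmas 2 and 4 give our second bound.

**Theorem 6.** *Fix $\rho\in(0,1)$. There is a $c>0$ such that, for every $\eta>0$, there is a $k_0$ with the following property. For $k_0\le k\le n$, there is a randomised teacher against which every learner with deterministic conjectures of at most $ckn$ states finishes within $ckn^2/W$ queries with probability at most $\eta+o(1)$.*

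### 4.4 Query complexity

By Lemma 1(a), we can apply Theorem 5 with $m=\rho kn/4$. For fixed $\rho$ we have $W=O(\log k\log n)$. For $\rho\le n^{-\gamma}$ we have $W\le C(1+1/\gamma)^2$. Together with Theorem 6, this gives our main result.

**Theorem 7.** *Let $\eta>0$ and $k\le n$, and let $\rho k$ exceed a sufficiently large constant, depending on $\eta$ and $\rho_0$. In each case below there is a teacher against which, with probability at least $1-\eta-o(1)$, the learner needs the stated number of queries to learn $\mathcal L(\mathcal A)$.*

1. *If $\rho=\rho_0$ and the learner asks at most $\rho kn/4$ equivalence queries, it needs $\Omega(kn^2/(\log k\log n))$ queries.*
2. *If $\rho=\rho_0$ and all conjectures are deterministic with at most $ckn$ states, for $c$ as in Theorem 6, it needs $\Omega(kn^2/(\log k\log n))$ queries.*
3. *If $\rho\le n^{-\gamma}$ for a fixed $\gamma>0$ and the learner asks at most $\rho kn/4$ equivalence queries, it needs $\Omega_\gamma(kn^2)$ queries.*

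On our targets, the algorithm of [1] asks at most $n+1$ equivalence queries, each about a wDBA with at most $n+1$ states. It meets both restrictions once $\rho k$ is large. Our teachers give it counterexamples of polynomial length, so it finishes with $O(kn^2)$ queries. The third bound is therefore tight, and the other two are tight up to a factor $O(\log k\log n)$.

## 5 Learning the same automaton as a DFA

We now show that $\mathcal L_*(\mathcal A)$ is much cheaper to learn, although it determines $\mathcal L(\mathcal A)$. In this section, queries and counterexamples are finite words.

**Signatures.** All rejected words share one signature. For an accepted word $u$, we run a breadth-first search whose queue initially holds the empty word. We repeatedly remove a word $v$, query $uva$ for each letter $a$ in order, and enqueue $va$ if the answer is positive. We stop when the queue is exhausted, or after $R=\lceil\ln n/(\rho(1-\rho_0))\rceil$ queries.

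The *signature* of $u$ is the sequence of answers. It depends only on the residual of $u$. If the queue was exhausted, the signature also determines this residual. Otherwise we call it *incomplete*. For $r\in Q$, let $N(r)$ count the other states that share an incomplete signature with $r$.

**Signatures rarely coincide.** Run the searches from two distinct states in lockstep, revealing transitions as they are needed. Stop when the answers differ, or at a *collision*: a transition into a state that either search has already seen. Until then, each round examines two distinct unrevealed transitions.

In each round the answers differ with probability $2\rho(1-\rho)$. So $R$ rounds pass without a stop with probability at most $n^{-2}$.

Given that a round has a positive answer, both answers are positive with probability $\rho/(2-\rho)\le\rho_0$. A $j$-th round with two positive answers thus occurs with probability at most $\rho_0^j$. It causes a collision with conditional probability at most $(4j+1)/n$.

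Summing over $j$, two distinct states share an incomplete signature with probability $O(1/n)$. Hence
$$\mathbb E\sum_{r\in Q}N(r)=O(n).\tag{3}$$

**The learner.** We keep pairwise inequivalent representatives, starting with the empty word. For each signature, we keep a classification tree of the representatives that have it. To find the $a$-successor of a representative $s$, we compute the signature of $sa$ and sift $sa$ through its tree. If the signature is new, $sa$ becomes a representative. A representative is accepting if it belongs to $\mathcal L_*(\mathcal A)$. All answers are cached.

Given a counterexample of length at most $\ell$, the binary search of [14] uses $O(\log\ell)$ queries to find a word $sa$ and a suffix that separates it from its current representative. We split that leaf and make $sa$ a representative. There are at most $n+1$ representatives, and so at most $n+1$ equivalence queries.

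**Complexity.** Each transition into $\bot$ costs at most one query. A live transition into $r$ costs at most $1+R+N(r)$ queries over the whole execution. The expected number of live transitions is $\rho kn$, so the signatures cost $O(kn\log n)$ queries in expectation.

The remaining cost is at most $\sum_r d(r)N(r)$, where $d(r)$ is the in-degree of $r$. Each $d(r)$ is binomial with mean at most $k$. By a Chernoff bound, all in-degrees are at most $6k+5\log_2n$, except with probability $n^{-4}$. The sum never exceeds $kn^2$, so (3) bounds its expectation by $O((k+\log n)n)$.

**Theorem 8.** *Against every teacher, $\mathcal L_*(\mathcal A)$ can be learned with at most $n+1$ equivalence queries about DFAs with at most $n+1$ states. The expected number of membership queries is $O(kn\log n)$, plus $O(\log\ell)$ for each counterexample of length at most $\ell$.*

## 6 Conclusion

The known query bounds for wDBAs match those for DFAs, but the two problems differ on random targets. For learners with few equivalence queries or small deterministic conjectures, one and the same random automaton costs a nearly linear number of queries over finite words and a nearly quadratic number over infinite words. Within the range of Theorem 7, no change of data structure can improve the bound of [1] by more than logarithmic factors.

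Corollary 3 also offers an explanation for the small advantage of trees over tables reported in [1]. We do not claim that the benchmarks of [1] follow our distribution.

Three questions remain open. The first is whether the factor $\log n$ can be removed for fixed $k$ and $\rho$. The second is whether the bounds hold when the teacher must return a shortest counterexample. The third is what a learner can achieve with both many equivalence queries and larger conjectures of polynomial size.

## Appendix A: Proof of Lemma 1

**Part (a).** Explore $\mathcal A$ from $q_0$, one transition at a time. While at most $19n/20$ states have been found, each transition finds a new state with probability at least $\rho/20$. If exactly $s\le19n/20$ states of $Q$ are reachable, the first $ks$ transitions find only $s-1$ new states. For $\rho k\ge40$, a Chernoff bound gives this probability at most $\mathrm e^{-\rho ks/160}$. The sum over $s\ge1$ is at most $\eta$ when $\lambda_0$ is large.

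The unproductive states of $Q$ induce an acyclic graph and are closed under live transitions. If there are more than $n/20$ of them, a topological order yields a closed set of exactly $\lceil n/20\rceil$ states. Such a set exists with probability at most $2^n(1-\rho/2)^{kn/20}=o(1)$. Outside these two events, at least $9n/10$ states are useful.

For a fixed set of at least $9n/10$ states, the number of transitions within it is binomial with mean at least $0.81\rho kn$. It is below $0.75\rho kn$ with probability $\mathrm e^{-\Omega(\rho kn)}$. For large $\lambda_0$, this permits a union bound over all sets. Every transition between useful states is useful, so $\xi(\mathcal A)\ge0.75\rho kn-n\ge\rho kn/2$.

**Part (b).** We use the following case of [6, Theorem 1.2]. Suppose that the degree distribution of a directed configuration model converges, together with its first and second moments, to a pair $(D^-,D^+)$ of independent variables with mean $\lambda>1$ and finite variance. Let $s_\pm$ be the survival probability of the branching process with offspring $D^\pm$. Then, with probability $1-o(1)$, the largest strongly connected component has $(s_-s_++o(1))n$ vertices and $(\lambda s_-s_++o(1))n$ edges.

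Given its in- and out-degrees, the graph of live transitions is a directed configuration model. By the law of large numbers for multinomial counts, its degrees satisfy the hypothesis in probability. Here $D^-$ is Poisson with mean $\lambda=\rho k$, and $D^+$ is binomial with parameters $k$ and $\rho$. The survival probabilities are those in the statement of the lemma.

By symmetry, $q_0$ lies in the largest component with probability $s_-s_+-o(1)$. All states and transitions of this component are then useful. Every other useful state has a useful outgoing transition. Hence $\xi(\mathcal A)$ is at least the number of edges of the component minus the number of its vertices. ∎
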